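# A SHORT PROOF FOR BANDIT LEARNING IN MATCHING MARKETS WITH INDIFFERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Players in a matching market may have to learn their preferences from noisy rewards, and those preferences may contain ties. For this problem, Kong et al. (2025) introduced the AE-AGS algorithm and stated a stable regret bound of $O(NK\log T/\Delta^2)$, with and without a central platform. Here $N$ and $K$ count the players and arms, $T$ is the horizon, and $\Delta$ is the smallest non-zero preference gap. We derive the bound in both settings from one observation: a blocking player can gain at most four confidence radii of the arm it currently holds. In the centralized setting, this proves the theorem for AE-AGS with its original constants. In the decentralized setting, we replace the phases and the communication procedure by a single rule, under which a player demotes an arm by sitting out a round. The same argument then applies, and it removes an $NK^2\log T$ term left by the original analysis. We also show that the original decentralized protocol cannot satisfy the stated bound with an absolute constant.

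## 1 INTRODUCTION

A matching between two sides of a market is stable if no two participants would rather be with each other (Gale & Shapley, 1962). When one side learns its preferences by experience, finding such a matching becomes a bandit problem. The learners are the players, their possible partners are the arms, and regret is measured against a stable outcome (Das & Kamenica, 2005; Liu et al., 2020).

Ties obstruct the usual approach of learning the rankings first, because no finite sample certifies that two means are equal. Kong et al. (2025) overcome this with adaptive exploration by arm-guided Gale-Shapley (AE-AGS).[^1] Their centralized proof uses a separation lemma for confidence intervals and a case analysis on sample counts. Their decentralized algorithm shares information only at the ends of phases, whose lengths double and restart. Its analysis groups the phases into super-phases, counts the messages, and bounds the loss caused by outdated information.

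In this work, we give a shorter route. We bound the gain of a blocking player by four confidence radii of the arm that the player is about to sample. Every such gain is at least $\Delta$, so the round increases one of $NK$ counters while that counter is at most $96\log T/\Delta^2$. Counting these increases proves the theorem.

- **Centralized setting.** The inequality follows by comparing the assigned arm with the best proposer. No separation lemma or case analysis is needed (Theorem 4.1).
- **Decentralized setting.** We let a player refuse an assignment before it is played, so there is no delay to analyze. The same inequality holds whenever nobody refuses, and with high probability there are at most $NK/\Delta$ refusals (Theorem 5.1).

The decentralized theorem keeps the model and feedback of Kong et al., but concerns a simpler protocol than their Algorithm 4. For that algorithm, the stated bound is false with an absolute constant (Proposition A.1). Table 1 compares the explicit bounds.

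**Table 1:** Explicit bounds for $\Delta>0$, where $L=96\log T/\Delta^2$. C means centralized and D means decentralized.

| Reference | Setting | Stable regret bound | Coordination after initialization |
|---|---|---|---|
| Kong et al. (2025), Appendix B | C | $NKL+2NK$ | platform |
| Theorem 4.1 | C | $NKL+2NK$ | platform |
| Kong et al. (2025), Appendix C | D | $7NKL+NK^2\log T+3NK^2+3NK$ | phases, flags, messages |
| Theorem 5.1 | D | $NKL+NK/\Delta+3NK$ | abstention |

[^1]: Numbered statements and algorithms of Kong et al. (2025), and our comments on them, refer to the version submitted for review.

## 2 RELATED WORK

The closest work is Kong et al. (2025). We keep their confidence event, their observation that a blocking arm is a proposer, and their charging of unstable rounds to player-arm pairs. We also use their procedure for revealing the arms' rankings. Liu et al. (2020) and Uba & Yamaguchi (2026) instead sum over blocking triplets, and use distinctness of the means to control that sum. Bounding instability by the confidence widths of matched pairs is an idea of Jagadeesan et al. (2021), who apply it to optimistic algorithms. We apply it to elimination rules, and finish with the standard counting step of Auer et al. (2002).

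Successive elimination is due to Even-Dar et al. (2006), and Hosseini et al. (2024) combine elimination with arm-proposing deferred acceptance. Our notion of stability is the weak stability of Irving (1994). Lin et al. (2024) study learning with ties against a different benchmark, a fraction of each player's best stable reward.

Signaling through actions is well established in multi-player bandits (Boursier & Perchet, 2019), as is signaling only when something changes (Proutiere & Wang, 2019). Staying unmatched serves as a public flag in Kong & Li (2023) and Kong et al. (2025). Basu (2025) decentralizes at a cost independent of $T$, assuming strict preferences and shared flags. In our protocol an abstention is the entire message, since everyone knows which arm was refused.

## 3 PROBLEM SETTING

There are players $p_1,\dots,p_N$ and arms $a_1,\dots,a_K$, with $N\le K$, and a horizon $T\ge2$. We identify arms with their indices. Player $p_i$ has an unknown value $\mu_{i,j}\in(0,1]$ for $a_j$. Each arm has a fixed ranking of the players and prefers any player to none. Ties are allowed on both sides.

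In each round, a player selects one arm or abstains. Each arm accepts a most preferred player among those selecting it, breaking ties at random. If $a_j$ accepts $p_i$, then $p_i$ receives $\mu_{i,j}$ plus fresh, independent, centered 1-subgaussian noise. An unmatched player receives $0$. We write its partner as $-1$ and put $\mu_{i,-1}=0$.

Given a matching $m$, call an arm **open to** $p_i$ if it is unmatched or strictly prefers $p_i$ to its partner. The pair $(p_i,a_j)$ **blocks** $m$ if $a_j$ is open to $p_i$ and $\mu_{i,j}>\mu_{i,m_i}$. Let $M$ be the set of **stable** matchings, those with no blocking pair. They match every player, since otherwise an unmatched player and an unmatched arm would block. With $\bar A(t)$ the matching realized in round $t$, the stable regret is

$$
Reg_i(T)=\mathbb E\left[\sum_{t=1}^T\Big(\min_{m\in M}\mu_{i,m_i}-\mu_{i,\bar A_i(t)}\Big)\right].\tag{1}
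$$

Let $T_{i,j}$ be the number of rewards that $p_i$ has recorded from $a_j$, and $\hat\mu_{i,j}$ their average. Put

$$
r(n)=\sqrt{6\log T/n},\qquad \mathrm{UCB}_{i,j}=\hat\mu_{i,j}+r(T_{i,j}),\qquad \mathrm{LCB}_{i,j}=\hat\mu_{i,j}-r(T_{i,j}).
$$

The two bounds are $+\infty$ and $-\infty$ when $T_{i,j}=0$.

## 4 ALGORITHM IN THE CENTRALIZED SETTING

We recall AE-AGS. The platform knows the arms' rankings and the players' counters. It also keeps entries $\mathrm{Better}(i,j,k)$, recording that $p_i$ has found $a_j$ better than $a_k$. An arm $k$ in a set $S$ is **undominated** for $p_i$ if no $j\in S$ has $\mathrm{Better}(i,j,k)=1$. A **choice** of $p_i$ from $S$ is an undominated arm with the smallest counter $T_{i,k}$.

The arm-guided subroutine of AE-AGS is specified to return a matching $m$ of all the players with the following property.

> **(G)** For each $i$, the arm $m_i$ is a choice of $p_i$ from a set $\mathcal A_i$ that contains every arm open to $p_i$.

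In Kong et al., $\mathcal A_i$ is the set of arms that proposed to $p_i$. If some relation $\mathrm{Better}(i,\cdot,\cdot)$ has a cycle, a choice may not exist, and we allow any matching of all the players.

**Algorithm 1** AE-AGS (centralized)

1. Set all counters and all entries of Better to $0$.
2. In each round:
   1. Set $\mathrm{Better}(i,j,k)=1$ wherever $\mathrm{LCB}_{i,j}>\mathrm{UCB}_{i,k}$. Entries are never reset.
   2. Compute a matching $m$ of all the players satisfying (G).
   3. Each $p_i$ selects $m_i$, records its reward, and increases $T_{i,m_i}$ by one.

Our theorem holds for every implementation of (G), and one is always available. Let each player list the arms by repeatedly making a choice from those not yet listed. Break the arms' ties and run arm-proposing Gale-Shapley on these lists. By Lemma D.2, all players are matched and every arm open to $p_i$ is listed after $m_i$. Thus (G) holds, with $\mathcal A_i$ consisting of $m_i$ and the arms after it. Appendix A comments on the original pseudocode.

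### 4.1 THEORETICAL RESULTS

**Definition 4.1.** Let $\Delta$ be the smallest positive value of $\mu_{i,j}-\mu_{i,k}$ over all $i,j,k$, and let $\Delta=0$ if there is none.

**Theorem 4.1** (Kong et al., 2025). *Under Algorithm 1, if $\Delta>0$, every player satisfies*

$$
Reg_i(T)\le\frac{96NK\log T}{\Delta^2}+2NK .
$$

*If $\Delta=0$, then $Reg_i(T)=0$.*

The proof is in Appendix B.

## 5 DECENTRALIZED SETTING

Now there is no platform. As in Kong et al., all players observe the matched pairs after each round, while rewards remain private.

Each player sorts the arms into public **tiers** $0,1,2,\dots$ and runs successive elimination within each tier. An eliminated arm moves to the next tier, since the player may still need it when better arms are taken. Write $h_{i,j}$ for the tier of $a_j$ for $p_i$. The player also keeps a private threshold $\theta_{i,h}$, the largest lower confidence bound that any arm has had while in tier $h$.

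**Algorithm 2** Arm-guided Gale-Shapley with abstention (from the view of $p_i$)

1. Devote $N$ rounds to each arm $a_j$ in turn. Select $a_j$ until accepted, then abstain for the rest of these rounds. Record no rewards. Use the observed order of acceptance as the strict ranking of $a_j$.
2. Set all counters and tiers to $0$ and all thresholds to $-\infty$.
3. In each remaining round:
   1. For each $j$, set $\theta_{i,h_{i,j}}\leftarrow\max\{\theta_{i,h_{i,j}},\mathrm{LCB}_{i,j}\}$.
   2. For each player $p_{i'}$, list the arms in increasing lexicographic order of $(h_{i',j},T_{i',j},j)$. Let $m$ be the outcome of arm-proposing Gale-Shapley on these lists.
   3. Let $k=m_i$. If $\mathrm{UCB}_{i,k}<\theta_{i,h_{i,k}}$, abstain. Otherwise select $a_k$ and record the reward.
   4. For each $p_{i'}$, increase $T_{i',m_{i'}}$ by one if $p_{i'}$ was matched, and increase $h_{i',m_{i'}}$ by one if not.

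Step 1 gives everyone the same strict refinement of each arm's ranking. Counters and tiers depend only on public observations, so everyone computes the same $m$. This matching assigns distinct arms to all players. Hence, after Step 1, a player is unmatched exactly when it abstains.

### 5.1 THEORETICAL RESULTS AND DISCUSSIONS

**Theorem 5.1.** *Under Algorithm 2, if $\Delta>0$, every player satisfies*

$$
Reg_i(T)\le\frac{96NK\log T}{\Delta^2}+\frac{NK}{\Delta}+3NK .
$$

*If $\Delta=0$, then $Reg_i(T)\le NK+2$.*

The proof is in Appendix C. Since $\Delta\le1$ and $T\ge2$, the first bound is $O(NK\log T/\Delta^2)$ with an absolute constant. For $\Delta=0$, Kong et al. give $NK+\log T$, whereas our bound does not grow with $T$. Neither of the algorithms above needs to know $\Delta$.

**Remark 5.2.** Abstention can also reproduce the decisions of Algorithm 1 exactly. After Step 1, let everyone compute its matching from the announced entries of Better, using a common deterministic implementation. A player with an unannounced entry abstains, and everyone discards that round. The abstainer ranked first by $a_1$ then announces one entry $(j,k)$ by selecting $a_j$ and then $a_k$, while the others wait. No rewards are recorded in these three rounds. The remaining rounds form a run of Algorithm 1, to which the count in Appendix B applies. There are at most $NK^2$ entries, so the bound of Theorem 4.1 increases by at most $NK+3NK^2$. The tiers serve to avoid this quadratic term.

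## 6 CONCLUSION

The stable regret bound under indifference follows from one inequality, which limits a blocking player's gain by the uncertainty about its current arm. AE-AGS satisfies it because the best proposer is never eliminated. Decentralized players can enforce it by abstaining, at a cost independent of the horizon. We do not address whether the factor $NK$ is optimal.

## A DISCUSSION OF THE ORIGINAL ALGORITHMS

The proofs of Theorems 4.1 and 5.1 do not use this appendix.

**The subroutine.** Property (G) collects what Kong et al. state about their Algorithm 2 and use in their analysis. Read literally, their pseudocode can take back a rejected arm. Suppose $T_{i,2}<T_{i,1}<T_{i,3}$ and the only non-zero entry for $p_i$ is $\mathrm{Better}(i,3,2)$. Proposals from $a_1,a_2,a_3$, in that order, make $p_i$ hold $a_1$, then $a_2$, then $a_1$ again. By then another player may hold $a_1$. The lists in Section 4 avoid this problem. Theorem 4.1 also permits the original output in every round in which it meets its specification.

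**The phased protocol.** With one player, Algorithm 4 of Kong et al. works as follows. After $K$ initial rounds, it runs phases of *playing rounds*, in which it selects a choice from the set of all arms. Only these rounds record rewards. The first phase has length $2$, and each later phase has length $2$ or twice the previous length. Better is updated at the end of each phase. Each new entry $(j,k)$ is announced by selecting $a_j$ and then $a_k$, and signaling takes at most two further rounds per phase.

**Proposition A.1.** *Let $N=1$, let $K$ be even and sufficiently large, and let $T=K^3$. Suppose rewards are noiseless, with $K/2$ good arms of value $1$ and $K/2$ bad arms of value $1/2$. Then the phased protocol has regret at least $K^2/8$, while $NK\log T/\Delta^2=12K\log K$.*

*Proof.* Measure time in playing rounds. By the choice rule, after $Kn$ rounds every undominated arm has been sampled at least $n$ times. By the rule for phase lengths, some phase ends in $[x,3x]$ for every integer $x\ge2$. Without noise, upper bounds never increase, and the only possible entries of Better place a good arm above a bad one.

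Take $n=\lfloor96\log T\rfloor+1$, so that $r(n)<1/4$. At a phase end in $[Kn,3Kn]$, good arms have lower bounds above $3/4$, and any bad arm still undominated has an upper bound below $3/4$. After this update, every bad arm has therefore been dominated by an arm with at most $3Kn$ samples. Its upper bound stays below $1-r(3Kn)$ from then on.

At a phase end in $[3K^2n,9K^2n]$, every good arm has a lower bound of at least $1-r(3Kn)$. So all $K^2/4$ good-bad pairs are announced. Counting rounds of every kind, this takes at most $K+18K^2n+K^2/2$ rounds, which is less than $T$ for large $K$. Each announcement selects a bad arm once and loses $1/2$. No round has negative regret. $\square$

This example does not decide whether the phased protocol satisfies the stated bound up to an additional term independent of $T$. The original analysis does not give that either, since its $NK^2\log T$ term can exceed $NK\log T/\Delta^2$ by an arbitrary factor under ties. We leave that question open.

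## B PROOF OF THEOREM 4.1

We begin with two standard facts that hold for both algorithms. Regard the recorded rewards of each pair as drawn in advance. Let $\mathcal F$ be the event that, for some $i,j$ and $1\le n\le T$, the average of the first $n$ rewards of $(p_i,a_j)$ differs from $\mu_{i,j}$ by more than $r(n)$. Lemma D.1 and a union bound give $\mathbb P(\mathcal F)\le NKT\cdot2T^{-3}$. On $\neg\mathcal F$, at all times,

$$
\mu_{i,j}-2r(T_{i,j})\le\mathrm{LCB}_{i,j}\le\mu_{i,j}\le\mathrm{UCB}_{i,j}\le\mu_{i,j}+2r(T_{i,j}),\tag{2}
$$

where $r(0)=\infty$. Each summand of (1) is at most $1$, and is at most $0$ in a stable round. Hence, if at most $B$ rounds are unstable on $\neg\mathcal F$, then

$$
Reg_i(T)\le B+T\,\mathbb P(\mathcal F)\le B+2NK/T.\tag{3}
$$

*Proof of Theorem 4.1.* If $\Delta=0$, each player values all arms equally and is always matched, so every summand of (1) is zero.

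Let $\Delta>0$ and work on $\neg\mathcal F$. By (2), $\mathrm{Better}(i,j,k)=1$ implies $\mu_{i,j}>\mu_{i,k}$. In particular, Better has no cycles and (G) applies.

Consider an unstable round. Let $p_i$ belong to a blocking pair, let $k=m_i$, and let $b$ be an arm of greatest value to $p_i$ in $\mathcal A_i$. The blocking arm lies in $\mathcal A_i$, so $\mu_{i,b}-\mu_{i,k}\ge\Delta$. Since $b$ is undominated, $T_{i,b}\ge T_{i,k}$. Since $k$ is undominated, $\mathrm{LCB}_{i,b}\le\mathrm{UCB}_{i,k}$. Thus (2) gives

$$
\Delta\le\mu_{i,b}-\mu_{i,k}\le2r(T_{i,b})+2r(T_{i,k})\le4r(T_{i,k}).\tag{4}
$$

It follows that $T_{i,k}\le L:=96\log T/\Delta^2$, and the round increases this counter. Each of the $NK$ counters is increased from a value at most $L$ no more than $L+1$ times. So at most $NK(L+1)$ rounds are unstable. Apply (3), using $2NK/T\le NK$. $\square$

## C PROOF OF THEOREM 5.1

Work on $\neg\mathcal F$ and consider the rounds after Step 1.

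*Rounds with an abstention.* When $p_i$ moves $a_k$ from tier $h$ to tier $h+1$, (2) gives

$$
\mu_{i,k}\le\mathrm{UCB}_{i,k}<\theta_{i,h}\le\mu_{i,c},\tag{5}
$$

where $a_c$ is the arm that set the threshold while in tier $h$.

If $\Delta=0$, this is impossible. Every round after Step 1 then matches all players and is stable. By (3), the regret is at most $\min\{T,\,NK+2NK/T\}\le NK+2$.

From now on let $\Delta>0$. Then (5) gives $\mu_{i,k}\le\mu_{i,c}-\Delta$. By induction on $h$, any arm that ever occupies tier $h$ has value at most $1-h\Delta$. Values are positive, so $h<1/\Delta$. Each abstention increases one of the $NK$ numbers $h_{i,j}$, so there are at most $NK/\Delta$ abstentions.

*Rounds without an abstention.* The realized matching is $m$. Suppose $(p_i,a_j)$ blocks it, and put $k=m_i$ and $h=h_{i,k}$. We show that $T_{i,k}\le L$, for which we may assume $T_{i,k}\ge1$. By Lemma D.2, $a_j$ is listed after $a_k$.

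- If $h_{i,j}=h$, then $T_{i,j}\ge T_{i,k}$ and $\mathrm{LCB}_{i,j}\le\theta_{i,h}$.
- If $h_{i,j}>h$, then $a_j$ once left tier $h$. Thresholds never decrease, so (5) gives $\mu_{i,j}<\theta_{i,h}$.

In either case, by (2) and because $p_i$ did not abstain,

$$
\mu_{i,j}\le\theta_{i,h}+2r(T_{i,k})\le\mathrm{UCB}_{i,k}+2r(T_{i,k})\le\mu_{i,k}+4r(T_{i,k}).
$$

So $\Delta\le4r(T_{i,k})$, that is, $T_{i,k}\le L$. The round increases this counter, and there are again at most $NK(L+1)$ such rounds.

Including Step 1, at most $NK+NK/\Delta+NK(L+1)$ rounds are unstable. Apply (3). $\square$

## D TECHNICAL LEMMAS

The proofs use only two outside results.

**Lemma D.1** (Lattimore & Szepesvári, 2020, Corollary 5.5). *If $X_1-\mu,\dots,X_n-\mu$ are independent, centered and 1-subgaussian, then for every $\varepsilon>0$,*

$$
\mathbb P\left(\Big|\frac1n\sum_{s=1}^nX_s-\mu\Big|\ge\varepsilon\right)\le2e^{-n\varepsilon^2/2}.
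$$

**Lemma D.2** (Gale & Shapley, 1962). *Suppose both sides have complete strict lists, with being unmatched ranked last. Deferred acceptance returns a matching in which no player and arm each rank the other above their own outcome.*

We use two immediate consequences. First, all players are matched when $N\le K$, since otherwise an unmatched player and an unmatched arm would form such a pair. Second, if the arms' lists refine their true rankings, every arm open to $p_i$ comes after $m_i$ in the list of $p_i$.
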